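# A short convergence proof for a variable sample size penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable sample size penalty method of Krejić, Krklec Jerinkić and Rožnjik for equality constrained Sample Average Approximation problems is considered. A short, self-contained proof of its convergence theorem is given under the original assumptions. These include continuously differentiable data, an accumulation point of the iterates, a sampling error estimate bounded away from zero, and bounded descent directions whose slopes tend to zero only if the gradients do. The theorem states that the accumulation points of the iterates selected by the method are stationary for the infeasibility measure, and that they are KKT points wherever the constraint gradients are linearly independent. The proof needs neither an analysis of backtracking nor Lagrange multiplier estimates. A separate short argument shows that infinitely many iterates are selected.

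**Keywords** stochastic optimization · equality constraints · variable sample size · quadratic penalty · global convergence

## 1 Introduction

The problem of interest is

$$\min_x f(x), \quad \text{subject to } \hat h_{N_{max}}(x)=0, \qquad \text{where } \hat h_N(x)=\frac1N\sum_{i=1}^N H(x,\xi_i). \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\times\mathbb R^p\to\mathbb R^m$, and $\xi_1,\dots,\xi_{N_{max}}$ is a fixed sample. Problem (1) is the Sample Average Approximation (SAA) of a problem with the constraint $E(H(x,\xi))=0$, see [12].

Since the full sample is costly, many methods work with a part of it while the iterates are far from a solution. In some schemes the sample only grows, see [3,7] for recent constrained examples. In others it may also shrink, and a safeguard prevents endless oscillation, [1,5,6]. Krejić, Krklec Jerinkić and Rožnjik [8] combined a scheme of the second kind with the quadratic penalty function. A variant with an unbounded sample is studied in [9].

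The main result of [8], Theorem 2, concerns the iterates that pass an approximate stationarity test. Under Assumptions 1-3 below, their accumulation points are stationary for $\|\hat h_{N_{max}}\|^2$. Those at which the Linear Independence Constraint Qualification (LICQ) holds are Karush-Kuhn-Tucker (KKT) points of (1). The only proof known to us is the original one, which has four stages:

1. The decrease measure tends to zero when the parameters are fixed.
2. The full sample is eventually used.
3. The penalty parameter diverges, by an analysis of the rejected trial steps.
4. Explicit multiplier estimates converge.

The last stage follows the classical treatment in [11, Theorem 17.2], which is also used in [7, Theorem 3.4].

We prove the same theorem from a single lemma on the sample size. The third stage is not needed: if the selected iterates have an accumulation point, then the test is passed infinitely often, and this alone drives the penalty parameter to infinity. The fourth stage is replaced by the fact that linear dependence is preserved in the limit, so no matrix is inverted and no multiplier is estimated. The first stage reduces to one sentence in the lemma. We also reprove that the test is passed infinitely often, so that all convergence statements of [8] about the sample size, the penalty parameter and the selected iterates are covered.

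The individual tools are known. The idea of following the largest sample size that recurs infinitely often is taken from [8, Lemma 2], which builds on [5, Lemma 4.1]. Passing to the limit in a dependence relation among gradients underlies the penalty proofs of the multiplier rule, [10,4], where it is done by normalizing the coefficients. The argument for Theorem 1 is the usual one for the Armijo rule, [2, Proposition 1.2.1]. Our contribution is the shorter route to the theorem, and no result from these works is assumed.

Section 2 recalls the method and Section 3 contains the proofs. Conclusions are drawn in Section 4, and the sample size rules are listed in the Appendix. The norm $\|\cdot\|$ is Euclidean.

## 2 The Algorithm

The infeasibility measure and the penalty function are

$$\hat\theta_N(x)=\|\hat h_N(x)\|^2,\qquad \phi(x;N;\mu)=f(x)+\mu\,\hat\theta_N(x).$$

Iteration $k$ uses a sample size $N_k$, a lower bound $N_k^{min}$ on the sample size, and a penalty parameter $\mu_k$. We write $g_k=\nabla_x\phi(x_k;N_k;\mu_k)$. The sampling error is estimated by a given nonnegative function $\varepsilon_\delta^N(x)$, typically the half-width of a confidence interval. The method of [8] is the following.

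**Algorithm 1**

**Step 0** Choose $x_0\in\mathbb R^n$, a positive integer $N_{min}\le N_{max}$, $\beta,\eta,\nu_1\in(0,1)$, $\mu_0>0$ and $\gamma>1$.

**Step 1** Put $k=0$, $t=1$ and $N_0=N_0^{min}=N_{min}$.

**Step 2** Choose $d_k$ with $g_k^Td_k<0$ (take $d_k=0$ if $g_k=0$).

**Step 3** Let $\alpha_k$ be the first of the numbers $1,\beta,\beta^2,\dots$ for which

$$\phi(x_k+\alpha_kd_k;N_k;\mu_k)\le\phi(x_k;N_k;\mu_k)+\eta\,\alpha_kg_k^Td_k. \tag{2}$$

Put $x_{k+1}=x_k+\alpha_kd_k$ and $dm_k=-\alpha_kg_k^Td_k$.

**Step 4** If $dm_k\le\alpha_k/\mu_k^2$, record $z_t=x_k$ and increase $t$ by one.

**Step 5** Obtain $N_{k+1}$ from Algorithm 2.

**Step 6** Obtain $N_{k+1}^{min}$ from Algorithm 3.

**Step 7** Keep $\mu_{k+1}=\mu_k$ if $N_k=N_{k+1}<N_{max}$ or $dm_k>\alpha_k/\mu_k^2$. Otherwise put $\mu_{k+1}=\gamma\mu_k$.

**Step 8** Increase $k$ by one and return to Step 2.

Since $\alpha_k>0$, the sequence $\{z_t\}$ consists of the iterates with indices in

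$$K=\{k:\ -g_k^Td_k\le\mu_k^{-2}\}.$$

By a *run* we mean a maximal block of consecutive iterations with the same sample size. Only three properties of Algorithms 2 and 3 are needed.

**(P1)** If $dm_k<\nu_1\varepsilon_\delta^{N_k}(x_k)$, then $N_{k+1}=N_{max}$.

**(P2)** Let $l<l'$ be the first indices of two successive runs with sample size $N$, and let $N_{l'-1}<N$. Then $N_{l'}^{min}=N$, unless

$$\hat\theta_N(x_l)-\hat\theta_N(x_{l'})\ge(l'-l)\,\frac{N}{N_{max}}\,\varepsilon_\delta^N(x_{l'}). \tag{3}$$

**(P3)** $N_k^{min}\le N_{k+1}^{min}\le N_{k+1}\le N_{max}$ for every $k$.

Property (P1) is case 1) of Algorithm 2, and (P2) is Algorithm 3 at $k=l'-1$. Property (P3) follows by induction, because Algorithm 2 returns a value in $[N_k^{min},N_{max}]$ and Algorithm 3 returns either $N_k^{min}$ or $N_{k+1}$.

## 3 Convergence analysis

The three assumptions of this section are those of [8].

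**Assumption 1** *The functions $f$ and $H(\cdot,\xi_i)$, $i=1,\dots,N_{max}$, belong to $C^1(\mathbb R^n)$, $f$ has a lower bound on the feasible set of (1), and $\{x_k\}$ has a convergent subsequence.*

**Assumption 2** *For some $\kappa>0$, the inequality $\varepsilon_\delta^{N_k}(x_k)\ge\kappa$ holds for all large $k$.*

**Lemma 1** *Under Assumptions 1-2, $N_k=N_{max}$ for all large $k$. Moreover, $\mu_k\to\infty$ if $K$ is infinite, and $\mu_k$ is eventually constant if $K$ is finite.*

*Proof* Let $M=\limsup_k N_k$, so that $N_k=M$ infinitely often and $N_k\le M$ for all large $k$. Suppose that $N_k<M$ infinitely often. Then, by (P3), the lower bound never reaches $M$. There are infinitely many runs with sample size $M$, starting at $l_1<l_2<\dots$, and all but finitely many are entered from below. Hence (P2) and Assumption 2 give

$$\hat\theta_M(x_{l_i})-\hat\theta_M(x_{l_{i+1}})\ge\kappa/N_{max}$$

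for all large $i$. This is impossible since $\hat\theta_M\ge0$. Thus $N_k=M$ for all large $k$.

If $M<N_{max}$, then for all large $k$ Step 7 keeps $\mu_k$ at a fixed value $\bar\mu$, and (P1) forces $dm_k\ge\nu_1\kappa$. So (2) yields $\phi(x_k;M;\bar\mu)\to-\infty$, which is impossible along a convergent subsequence of $\{x_k\}$. Therefore $M=N_{max}$.

Finally, for large $k$ Step 7 multiplies $\mu_k$ by $\gamma$ if $k\in K$ and leaves it unchanged otherwise. This gives the second statement. □

The remaining assumption concerns the search directions.

**Assumption 3** *The descent directions $d_k$ form a bounded sequence, and $g_k\to0$ along every subsequence along which $g_k^Td_k\to0$.*

The next result, which corresponds to [8, Theorem 1], shows that $\{z_t\}$ is an infinite sequence. It is not used in the proof of the main theorem.

**Theorem 1** *Under Assumptions 1-3, the set $K$ is infinite and $\mu_k\to\infty$.*

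*Proof* By Lemma 1 it is enough to exclude that $K$ is finite. In that case, for all large $k$ the line search is applied to a fixed function $\Phi=\phi(\cdot\,;N_{max};\bar\mu)$, and $-g_k^Td_k>\bar\mu^{-2}$. The values $\Phi(x_k)$ eventually decrease and have a convergent subsequence, so they converge. Thus (2) gives $\alpha_k\to0$.

For large $k$ the trial step $\alpha_k/\beta$ was therefore rejected. By the mean value theorem, $\nabla\Phi(y_k)^Td_k>\eta\, g_k^Td_k$ for some $y_k$ between $x_k$ and $x_k+(\alpha_k/\beta)d_k$. Subtracting $g_k^Td_k$, we get

$$\big(\nabla\Phi(y_k)-\nabla\Phi(x_k)\big)^Td_k>(1-\eta)\,\bar\mu^{-2}.$$

But $\{d_k\}$ is bounded and $y_k-x_k\to0$, so the left-hand side tends to zero along a convergent subsequence of $\{x_k\}$. This is a contradiction. □

We come to the main result, [8, Theorem 2]. Denote the components of $\hat h_{N_{max}}$ by $c_1,\dots,c_m$. LICQ holds at $x$ if $\nabla c_1(x),\dots,\nabla c_m(x)$ are linearly independent. A point $x$ is a KKT point of (1) if it is feasible and $\nabla f(x)$ lies in the span of these vectors.

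**Theorem 2** *Let Assumptions 1-3 hold and let $x^*$ be an accumulation point of $\{z_t\}$. Then $\nabla\hat\theta_{N_{max}}(x^*)=0$. If, in addition, LICQ holds at $x^*$, then $x^*$ is a KKT point of (1).*

*Proof* Take an infinite set $K_1\subseteq K$ along which $x_k\to x^*$. Since $K$ is infinite, Lemma 1 gives $\mu_k\to\infty$. On $K$ we have $0\le-g_k^Td_k\le\mu_k^{-2}$, so $g_k\to0$ along $K_1$ by Assumption 3. For large $k$ we have $N_k=N_{max}$, and the definition of $g_k$ reads

$$\big(\nabla f(x_k)-g_k\big)+2\mu_k\sum_{i=1}^m c_i(x_k)\nabla c_i(x_k)=0. \tag{4}$$

Dividing by $\mu_k$ and passing to the limit along $K_1$, we obtain

$$\nabla\hat\theta_{N_{max}}(x^*)=2\sum_{i=1}^m c_i(x^*)\nabla c_i(x^*)=0.$$

Under LICQ all the coefficients $c_i(x^*)$ must vanish, so $x^*$ is feasible.

Equation (4) also says that the vectors $\nabla f(x_k)-g_k,\nabla c_1(x_k),\dots,\nabla c_m(x_k)$ are linearly dependent. By continuity of the Gram determinant, so are their limits $\nabla f(x^*),\nabla c_1(x^*),\dots,\nabla c_m(x^*)$. Under LICQ the last $m$ of these are independent, so $\nabla f(x^*)$ lies in their span. □

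The proofs of Lemma 1 and Theorem 2 use neither the boundedness of $\{d_k\}$ nor the way in which $\alpha_k$ is found. Hence Theorem 2 remains true for unbounded directions and for any step sizes $\alpha_k>0$ satisfying (2). Backtracking and the bound on $\{d_k\}$ enter only in Theorem 1. The lower bound on $f$ is not used anywhere.

## 4 Conclusions

The convergence theorem of [8] follows from two facts. The sample size settles at $N_{max}$, since $\hat\theta_M$ cannot fall by a fixed amount infinitely often and a fixed penalty function cannot tend to $-\infty$ along the iterates. After that, the single identity (4) yields stationarity for the infeasibility measure and, under LICQ, both feasibility and the existence of multipliers. The analysis of the line search serves only to show that infinitely many iterates are selected.

## 5 Appendix

The two rules of [8] are restated here in compact form.

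**Algorithm 2** Write $e(N)=\varepsilon_\delta^N(x_k)$.

1) If $dm_k<\nu_1e(N_k)$, then $N_{k+1}=N_{max}$.

2) If $\nu_1e(N_k)\le dm_k<e(N_k)$, then $N_{k+1}$ is the smallest $N\ge N_k$ such that $N=N_{max}$ or $dm_k\ge\frac{N_k}{N}e(N)$.

3) If $dm_k\ge e(N_k)$, then $N_{k+1}$ is the largest $N\le N_k$ such that $N=N_k^{min}$ or $dm_k\le\frac{N_k}{N}e(N)$.

**Algorithm 3** Write $N=N_{k+1}$. If the sample size $N$ has been used before, let $l(k)$ be the first index of its most recent earlier run. Put $N_{k+1}^{min}=N$ if $N>N_k$, the size $N$ has been used before, and

$$\frac{\hat\theta_N(x_{l(k)})-\hat\theta_N(x_{k+1})}{k+1-l(k)}<\frac{N}{N_{max}}\,\varepsilon_\delta^N(x_{k+1}).$$

In all other cases put $N_{k+1}^{min}=N_k^{min}$.
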